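\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,booktabs,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\bP}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C_{\eps,\delta}}
\newcommand{\eov}{\eps_{\mathrm{ov}}}
\newcommand{\erk}{\eps_{\mathrm{rk}}}
\newcommand{\eskk}{\eps_{\mathrm{SKK}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Aff}{\mathrm{Aff}}

\title{Exact and Near-Optimal Auditing of Unlearning Algorithms}
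\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim of $(\eps,\delta)$-certified unlearning can be audited by hiding a random forget set and trying to recover it from the unlearned model. The existing analysis, by Sarmasarkar, Koloskova and Koyejo, loses a factor of two in $\eps$ and leaves $\delta>0$ open. We determine the exact worst-case tail of their overlap statistics for all $\eps$, all $\delta$ and any number $L$ of runs. Their published bounds for heuristic methods then double, up to $0.03$, and hold at $\delta=10^{-3}$. We also give two auditors that, with a suitable attack, nearly match every adaptive auditor on every unlearning algorithm. The first uses the same $L$ runs and loses an additive $O(\log L)$ in $\eps$. The second loses nothing in $\eps$ or $\delta$ and uses $4L$ runs at $95\%$ confidence and power. For Gaussian output perturbation with large $\eps$ in high dimension, one run certifies a $1-o(1)$ fraction of the nominal $\eps$. The earlier bound certifies less than $41\%$ there, whatever the attack.
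\end{abstract}

\section{Introduction}

Machine unlearning asks that a trained model be updated so that it no longer reflects a designated part of its training data \citep{cao15}. \emph{Exact} methods reproduce the law of a retrained model \citep{bourtoule}. \emph{Certified} methods promise only that the output is $(\eps,\delta)$-indistinguishable from a reference model computed without the deleted data \citep{guo,koloskova}. An \emph{auditor} runs the algorithm and tries to refute such a promise.

\citet{skk}, henceforth SKK, proposed the following audit. Train on a random half of $m$ candidate batches, unlearn that half, and count how many batches an attack labels correctly. Their main result (Lemma~4.2 there) bounds the tails of the mean and the median of this \emph{overlap score} over $L$ runs. It is applied by comparing two unlearned models through the reference, which replaces $\eps$ by $2\eps$. Its version for $\delta>0$ multiplies $\delta$ by the number of possible guesses, and SKK observe that this is vacuous at their parameters. They leave open the case $\delta>0$, and the construction of certified algorithms whose nominal $\eps$ is provably close to the audited one.

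We settle the first question and give an example for the second. We also ask how much any other audit could certify. The difficulty is that the reference is only assumed to exist. The auditor cannot sample it, and has to rule out all references at once. Our contributions are as follows.

\begin{itemize}
\item \textbf{Exact overlap test.} We characterise the possible laws of the overlap score, and obtain the exact worst-case tail of every monotone statistic for all $(\eps,\delta)$ (Theorem~\ref{thm:exact}). For large $m$ this doubles the bound of SKK (Corollary~\ref{cor:double}).
\item \textbf{Near-optimal auditors.} An auditor that ranks the true forget set among all candidates comes within an additive $O(\log L)$ of any auditor with $L$ runs (Theorem~\ref{thm:rank}). The loss does not depend on $m$, the model size or the algorithm. A second auditor has no loss in $(\eps,\delta)$ and needs the optimal number of runs up to a constant factor (Theorem~\ref{thm:bet}).
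\item \textbf{A tight audit.} For Gaussian output perturbation the rank auditor asymptotically attains the nominal $\eps$. For large $\eps$, overlap scores certify at most about $81\%$ of it, and the bound of SKK at most half of that (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{Related work}

Audits of differential privacy turn attack accuracy into a lower bound on $\eps$, using many runs \citep{jagielski20} or many canaries in one run \citep{steinke,mahloujifar}. \citet{keinan} study the limits of the one-run approach, \citet{swanberg} allow general product priors, and \citet{kutta} give sequential tests. \citet{andrew} and \citet{agrawal} exploit real-valued scores for Gaussian mechanisms. These works concern neighbouring datasets. For unlearning, \citet{ribero} compare against samples of a retrained model. The closest work is SKK, whose game and counting formula we keep.

Closeness of all outputs to a common reference is known as \emph{deletion} local privacy \citep{erlingsson}. The one-event bound in Lemma~\ref{lem:red} is the reconstruction argument of \citet{balle22} and \citet{hayes}; see also \citet{kulynych}. Our extremal algorithm is built from the extremal pair of \citet{kov}. Ranking a secret among alternatives is the exposure metric of \citet{carlini}, which \citet{jagielski23} related to $\eps$. We add the converse statements: the overlap bounds are attained for every $L$, and ranks capture almost everything that any auditor can certify.

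Two tools behind these converses have precedents. Lemma~\ref{lem:split} is related to the duality between hypothesis-testing converses and smooth max-information \citep{ppv,cao22}. The use of Hellinger affinity to test against a convex set in Theorem~\ref{thm:bet} is the method of \citet{lecam} and \citet{birge}. We combine it with an explicit dual description of certified unlearning in which the reference does not appear.

\section{Problem setup}

\subsection{Certified unlearning}

Two laws satisfy $P\approx_{\eps,\delta}Q$ if $P(A)\le e^\eps Q(A)+\delta$ and $Q(A)\le e^\eps P(A)+\delta$ for all events $A$. Applying the same randomised map to both laws preserves this relation. Throughout, $\eps\ge0$, $\delta\in[0,1)$, and logarithms are natural.

\begin{definition}[\citealp{guo,koloskova}]
A training algorithm $\cA$ and an unlearning algorithm $\cU$ are \emph{$(\eps,\delta)$-certified} if some algorithm $\overline\cA$ satisfies $\cU(\cA(\cD),\cD,\cD_f)\approx_{\eps,\delta}\overline\cA(\cD\setminus\cD_f)$ for all $\cD$ and all $\cD_f\subseteq\cD$.
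\end{definition}

\subsection{Threat model}

As in SKK, the initial weights and the shuffling order are fixed and public, and all laws are conditional on them. Fix a retain set $\cD_r$ and $m$ further disjoint, nonempty batches. For $s\in\{\pm1\}^m$, let $\cD_f(s)$ be the union of the batches with $s_j=+1$. Let $P_s$ be the law of the model obtained by training on $\cD_r\cup\cD_f(s)$ and then unlearning $\cD_f(s)$. Models lie in an arbitrary measurable space $\Omega$. We fix a set $\cS\subseteq\{\pm1\}^m$ of allowed sign vectors, possibly all of them, and write
\[
\bP=(P_s)_{s\in\cS},\qquad
\cC=\{\bP:\text{ some law $Q$ has }P_s\approx_{\eps,\delta}Q\text{ for all }s\in\cS\}.
\]

In each \emph{run}, an auditor chooses $s\in\cS$ and observes a fresh sample of $P_s$. Its choices may be randomised and adaptive, and its computation is unrestricted. Fix a level $\zeta\in(0,1/2)$. A \emph{test of $(\eps,\delta)$} is an auditor that rejects each $\bP\in\cC$ with probability at most $\zeta$. For given $\delta$, a reported bound $\eps_{\mathrm{LB}}$ is \emph{valid} if, for every $\eps$, rejecting when $\eps_{\mathrm{LB}}>\eps$ is a test of $(\eps,\delta)$.

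\section{The algorithm}\label{sec:alg}

We first analyse the audit of SKK without changing what it measures.

\paragraph{Setup.} Let $\cS=\cS_m$ consist of the $M=\binom m{\lfloor m/2\rfloor}$ vectors with $\lfloor m/2\rfloor$ entries $+1$. For an even guess budget $2\le r\le m$, let $\cT\subseteq\{-1,0,+1\}^m$ consist of the vectors with $r/2$ entries of each sign. The overlap of $s\in\cS_m$ and $t\in\cT$ is $V(s,t)=|\{j:s_j=t_j\}|$.

\paragraph{Audit procedure.} Run $\ell$ draws $S^{(\ell)}$ uniformly from $\cS_m$ and produces a model $Y^{(\ell)}\sim P_{S^{(\ell)}}$. An attack maps $Y^{(\ell)}$ to a guess in $\cT$, and the overlap $V^{(\ell)}$ is recorded. We allow the attack to be randomised and to depend on all earlier runs.

For fixed $t$ and uniform $S$, counting the agreements in the two signed blocks of $t$ gives the law of $V(S,t)$:
\begin{equation}\label{eq:h}
h(u)=\frac1M\sum_{i+j=u}\binom{r/2}{i}\binom{r/2}{j}\binom{m-r}{\lfloor (m-r)/2\rfloor-i+j},
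\qquad H(v):=\sum_{u\ge v}h(u).
\end{equation}
This law does not depend on $t$, and $h(r)>0$.

\subsection{Reduction to a common reference}

Two unlearned models can indeed be $2\eps$ apart. We therefore compare the audit directly with one in which the attack receives the reference model. Put
\[
G(x)=\min\bigl\{e^\eps x+\delta,\ 1-e^{-\eps}(1-\delta-x)_+\bigr\},\qquad x\in[0,1].
\]
This function is nondecreasing in both $x$ and $\eps$.

\begin{lemma}\label{lem:red}
The families $\bP$ produced by $(\eps,\delta)$-certified pairs are exactly those in $\cC$. Let $\bP\in\cC$ have reference $Q$. Let $S$ have any law, let $Y\sim P_S$, and let $Y_0\sim Q$ be independent of $S$. Then $(S,Y)\approx_{\eps,\delta}(S,Y_0)$. In particular, an event of probability at most $x$ for $(S,Y_0)$ has probability at most $G(x)$ for $(S,Y)$.
\end{lemma}

\begin{proof}
For a certified pair, let $Q$ be the law of $\overline\cA(\cD_r)$. Conversely, given $\bP\in\cC$, let $\cU$ sample from $P_s$ on the request corresponding to $s$, and from $Q$ on every other request. Let $\overline\cA$ always sample from $Q$. This pair is certified. For the second claim, apply $P_s\approx_{\eps,\delta}Q$ to the $s$-section of an event and average over $s$. Applying the result to an event and to its complement gives the two terms of $G$.
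\end{proof}

\subsection{Exact lower bound on $\eps$ from the overlap score}

Let $V^*_1,\dots,V^*_L$ be independent variables in $\{0,\dots,r\}$ with $\Pr[V_\ell^*\ge u]=G(H(u))$ for $u=0,\dots,r$.

\begin{theorem}\label{thm:exact}
Let $F:\{0,\dots,r\}^L\to\mathbb R$ be nondecreasing in each argument.
\begin{enumerate}
\item[(a)] A law $\nu$ is the law of $V^{(1)}$ for some $(\eps,\delta)$-certified pair and some attack if and only if $\operatorname{supp}\nu\subseteq\operatorname{supp}h$ and $\nu\approx_{\eps,\delta}h$.
\item[(b)] For every $v$, the maximum over certified pairs and attacks is
\[
\max\Pr\bigl[F(V^{(1)},\dots,V^{(L)})\ge v\bigr]=p_{\eps,\delta}(v):=\Pr\bigl[F(V_1^*,\dots,V_L^*)\ge v\bigr].
\]
One pair with a nonadaptive attack attains it for all $L$, $F$ and $v$.
\item[(c)] Let $\eov(v)=\sup\{\eps\ge0:p_{\eps,\delta}(v)\le\zeta\}$, with $\sup\emptyset=0$. Evaluated at the observed value of $F$, this is a valid bound. Every nondecreasing function of $v$ that is valid for all attacks is pointwise at most $\eov$.
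\end{enumerate}
\end{theorem}

For the mean, $p_{\eps,\delta}$ is computed by an $L$-fold convolution. For the $k$-th largest score, and hence for the median when $L$ is odd, it equals $\Pr[\Bin(L,G(H(v)))\ge k]$ for $v\le r$.

To compare with SKK, put $\chi(x)=Me^x/(e^x+M-1)$ and $I(v)=\sup_{\lambda\ge0}\{\lambda v-\log\sum_ue^{\lambda u}h(u)\}$. From a mean overlap $v$ they report, for $\delta=0$,
\[
\eskk=\sup\bigl\{\eps\ge0:\chi(2\eps)^Le^{-LI(v)}\le\zeta\bigr\}.
\]

\begin{corollary}\label{cor:double}
Let $F$ be the mean and let $0\le\delta<\zeta/L$. On every outcome of the audit,
\[
\eov\ \ge\ 2\eskk-\log\Bigl(1+\frac{e^{2\eskk}-1}{M}\Bigr)+\frac1L\log\Bigl(1-\frac{L\delta}{\zeta}\Bigr).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:exact}.

\section{Two near-optimal instantiations of the auditor}\label{sec:inst}

By Theorem~\ref{thm:exact}(c), further gains require a different statistic. We keep the outline of the audit: each run draws $S$ from a prior $w$ on $\cS$, observes $Y\sim P_S$, and records one number.

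\paragraph{Instantiation I: Rank of the true sign vector.}
The attack assigns a score $g(s,y)\in[-\infty,\infty)$ to every candidate, and the run records
\[
U=w\{s:g(s,Y)\ge g(S,Y)\}.
\]
Sort the recorded values as $U_{(1)}\le\dots\le U_{(L)}$, and set $U_{(0)}=0$ and $U_{(L+1)}=\infty$. Fix $q\in(\delta,1)$. Let $k$ be an independent random index, supported on at most two consecutive integers in $\{0,\dots,L+1\}$, with $\Pr[\Bin(L,q)\ge k]=\zeta$. This is the usual randomised binomial threshold. The auditor reports
\begin{equation}\label{eq:rank}
\erk=\max\Bigl\{0,\ \log\frac{q-\delta}{U_{(k)}}\Bigr\}.
\end{equation}
The choice $q=1-(1-\zeta)^{1/L}\ge\zeta/L$ gives $k=1$ with no randomisation. We call it the \emph{best-run rule}.

Let $p_s$ be the density of $P_s$ with respect to $\bar P=\sum_sP_s$. The \emph{likelihood score} is $g(s,y)=\log p_s(y)$. Call $\bP$ \emph{symmetric} if for all $s,s'$ there are a permutation $\sigma$ of $\cS$ with $\sigma(s)=s'$ and a bimeasurable bijection of $\Omega$ that carries $P_t$ to $P_{\sigma(t)}$ for every $t\in\cS$.

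\begin{theorem}\label{thm:rank}
The bound \eqref{eq:rank} is valid for every prior and score. Moreover, for every $\bP$ and $\eps$ there is a prior, uniform if $\bP$ is symmetric, for which the likelihood score has the following property. Suppose that some test of $(\eps,\delta)$ with $L$ runs rejects $\bP$ with probability $\beta$. Then, with the same $L$, $\delta$ and $\zeta$:
\begin{enumerate}
\item[(a)] If $\delta\le\zeta/(2L)$, the best-run rule satisfies
\[
\Pr\Bigl[\erk<\eps-\log\frac{2L}{\zeta}\Bigr]\le\frac{1-\beta}{1-3\zeta/2}.
\]
\item[(b)] For any $\delta$, let $\gamma>0$ satisfy $q:=\delta+\gamma\zeta/(2L)<1$ and $\beta>(1+\gamma)\zeta$. With this $q$,
\[
\Pr\Bigl[\erk\ge\eps-\log\frac{2L}{\gamma\zeta}\Bigr]\ge\frac{\beta}{1+\gamma}.
\]
\end{enumerate}
\end{theorem}

For $L=10$ and $\zeta=0.05$, the loss in (a) is $\log400<6$. The proof (Appendix~\ref{app:rank}) builds a reference out of the failure of the rank attack. If no prior makes $U\le e^{-\eps}$ with probability above $d$, then each $P_s$ is, with probability $1-d$, a draw from a law below $e^\eps Q$, for one common $Q$. Any auditor is then essentially testing whether a coin has bias $d$ or $\delta$.

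\begin{remark}[Computation]\label{rem:comp}
Replacing $U$ by $\bar U=\sum_sw(s)e^{g(s,Y)-g(S,Y)}\ge U$ preserves validity. Take $w$ uniform on $\cS_m$ and $g(s,y)=\sum_{j:s_j=+1}\Lambda_j(y)$, where $\Lambda_j$ are batch scores such as those of SKK. Then $\sum_se^{g(s,Y)}$ is the coefficient of $z^{\lfloor m/2\rfloor}$ in $\prod_j(1+ze^{\Lambda_j(Y)})$. So $\bar U$ takes $O(m^2)$ arithmetic operations, and there is no guess budget to tune.
\end{remark}

\begin{remark}[The term $\log L$ is needed in Theorem~\ref{thm:rank}]
Let $|\cS|=2$, $Y=S$ and $\delta=0$. Draw $S$ uniformly and reject if $Y=S$ in all $L$ runs. Since $G(1/2)\le1-e^{-\eps}/2$, this is a test for every $\eps\le\log\frac{L}{2\log(1/\zeta)}$, and it always rejects. But $U\ge w(S)$ gives $\Pr[U\le x]\le2x$ for every prior. Hence $\erk\le\log2$ with probability at least $1-\zeta$.
\end{remark}

\paragraph{Instantiation II: Priced payoffs.}
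An additive loss matters when $\eps$ is small, and our second auditor has none. A \emph{payoff} is a positive function written as $E(s,y)=c_s+a_s(y)-b_s(y)$, where $c_s\in\mathbb R$ and $a_s,b_s\ge0$ are bounded and measurable. Its \emph{price} is
\begin{equation}\label{eq:price}
\kappa=\sum_sw(s)\bigl(c_s+\delta\|a_s\|_\infty+\delta e^{-\eps}\|b_s\|_\infty\bigr)+\sup_y\sum_sw(s)\bigl(e^\eps a_s(y)-e^{-\eps}b_s(y)\bigr).
\end{equation}
The auditor rejects $(\eps,\delta)$ if $\prod_\ell\bigl(E(S^{(\ell)},Y^{(\ell)})/\kappa\bigr)\ge1/\zeta$. The price involves no reference, yet it captures every linear constraint that certification imposes.

\begin{lemma}\label{lem:price}
Every payoff satisfies $\E_{\bP}E(S,Y)\le\kappa$ for all $\bP\in\cC$. Conversely, let $\Omega$ be finite. For every prior and every positive function $E_0$ on $\cS\times\Omega$, some payoff $E\ge E_0$ has price $\max_{\bP\in\cC}\E_\bP E_0(S,Y)$.
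\end{lemma}

By Markov's inequality, the payoff auditor is therefore a test of $(\eps,\delta)$. Write $\Aff(P,P')=\int\sqrt{dP\,dP'}$ for the Hellinger affinity.

\begin{theorem}\label{thm:bet}
Let $\Omega$ and $\bP$ be arbitrary, and put $\rho=\sup_{\bP'\in\cC}\min_s\Aff(P_s,P'_s)$.
\begin{enumerate}
\item[(a)] If a test of $(\eps,\delta)$ with $L$ runs rejects $\bP$ with probability at least $1-\zeta$, then $\rho^{2L}\le4\zeta(1-\zeta)$.
\item[(b)] If $\rho^{L'}<\zeta$, some payoff auditor with $L'$ runs rejects $\bP$ with probability at least $1-\zeta$.
\end{enumerate}
Thus a test as in (a) is matched by a payoff auditor with any $L'>\frac{2\log\zeta}{\log(4\zeta(1-\zeta))}\,L$. For $\zeta=0.05$, $L'=4L$ suffices.
\end{theorem}

The proofs are in Appendix~\ref{app:bet}.

\begin{remark}[Scope of optimality]
The priors, scores and payoffs that achieve these guarantees depend on $\bP$ and on the claim being tested, as the competing test may. Validity holds for any choice made before the runs. We do not bound the cost of learning a good attack, or of evaluating \eqref{eq:price} in general. The competitors are those of our threat model: they use the same retain set and candidate pool, and cannot sample the reference.
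\end{remark}

\section{Unlearning algorithms audited}

\subsection{Uncertified unlearning algorithms}

SKK audit four heuristic methods with $L=10$ and $\zeta=0.05$, using $m=4500$ on CIFAR-100 and $m=400$ on Shakespeare. At $\delta=10^{-3}$, the two corrections in Corollary~\ref{cor:double} total less than $0.03$. Table~\ref{tab} lists the resulting bounds. We ran no new experiments, and the entries inherit the rounding of the published values.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{CIFAR-100, uniform split}&\multicolumn{2}{c}{Shakespeare}\\
Method&SKK, $\delta=0$&Ours, $\delta=10^{-3}$&SKK, $\delta=0$&Ours, $\delta=10^{-3}$\\
\midrule
Hessian-based&142.5&284.9&4.18&8.3\\
Descent--ascent (first setting)&100.5&200.9&13.15&26.2\\
Retain fine-tuning&81.5&162.9&16.06&32.0\\
Forget ascent&79.5&158.9&0.17&0.3\\
\bottomrule
\end{tabular}
\caption{Lower bounds on $\eps$ from Table~1 of SKK, and those implied by Corollary~\ref{cor:double}.}\label{tab}
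\end{table}

\subsection{Output perturbation}

Let $m$ be even and let the data lie in $\mathbb R^m$. Training returns the sum of the data. Unlearning projects it onto the Euclidean ball of radius $\mu$ and adds $\cN(0,I)$ noise. With reference $\cN(0,I)$, this pair is $(\eps_\mu,\delta)$-certified, where $\eps_\mu=\eps_\mu(\delta)$ solves
\begin{equation}\label{eq:gauss}
\Phi(\mu/2-\eps/\mu)-e^\eps\Phi(-\mu/2-\eps/\mu)=\delta
\end{equation}
\citep{ballewang}. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density. We take $\delta>0$ small enough that $\eps_\mu>0$.

Let the retain set sum to zero, and let batch $j$ be the single point $2\alpha(e_j-\mathbf1/m)$, where $\alpha=\mu/\sqrt m$. For $s\in\cS_m$ the trained model is $\alpha s$, so $P_s=\cN(\alpha s,I)$. The rank auditor uses the uniform prior and $g(s,y)=\alpha\langle s,y\rangle$, which is covered by Remark~\ref{rem:comp} with $\Lambda_j=2\alpha y_j$. Define
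\[
\eta(\tau)=\frac{2\varphi(\tau)^2}{\Phi(-\tau)},\qquad \eta_*=\max_{\tau\ge0}\eta(\tau)\approx0.8098.
\]

\begin{theorem}\label{thm:gauss}
For this algorithm, the following hold.
\begin{enumerate}
\item[(a)] Fix $\mu$ and $\delta$, and let $q=\Phi(\mu/2-\eps_\mu/\mu)$. Then $\erk\to\eps_\mu$ in probability as $m,L\to\infty$.
\item[(b)] Fix $L\ge1$, $0<\delta<\zeta/L$ and $a\in(0,1/2)$. Let $m\to\infty$ with $\mu=m^a$. The best-run rule, with $U$ or with $\bar U$, gives $\erk=(1+o_P(1))\eps_\mu$. For every sequence of guess budgets, attacks and monotone statistics $F$,
\[
\eov\le(\eta_*+o_P(1))\,\eps_\mu,\qquad \eskk\le(\eta_*/2+o_P(1))\,\eps_\mu.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The maximiser of $\eta$ corresponds to guessing on the top and bottom $27\%$ of the batches, which is the classical rule of \citet{kelley}.

\section{Conclusion}

We computed the exact worst-case behaviour of the overlap audit under $(\eps,\delta)$-certified unlearning. We also showed that ranks and priced payoffs certify nearly as much as any auditor of the unlearned model, and that ranks are asymptotically tight for output perturbation. It remains open how many calibration runs are needed to learn a near-optimal score for deep networks, and whether iterative certified methods admit audits as tight as Theorem~\ref{thm:gauss}.

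\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2026)]{agrawal} A.~Agrawal, Y.~Wei, J.~Singh, M.~Magdon-Ismail, V.~Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733, 2026.
\bibitem[Andrew et~al.(2024)]{andrew} G.~Andrew et al. One-shot empirical privacy estimation for federated learning. ICLR, 2024.
\bibitem[Balle et~al.(2022)]{balle22} B.~Balle, G.~Cherubin, J.~Hayes. Reconstructing training data with informed adversaries. IEEE S\&P, 2022.
\bibitem[Balle and Wang(2018)]{ballewang} B.~Balle, Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.
\bibitem[Birg\'e(2013)]{birge} L.~Birg\'e. Robust tests for model selection. IMS Collections 9, 2013.
\bibitem[Bourtoule et~al.(2021)]{bourtoule} L.~Bourtoule et al. Machine unlearning. IEEE S\&P, 2021.
\bibitem[Cao et~al.(2022)]{cao22} M.~X.~Cao, N.~Ramakrishnan, M.~Berta, M.~Tomamichel. Channel simulation: Finite blocklengths and broadcast channels. arXiv:2212.11666, 2022.
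\bibitem[Cao and Yang(2015)]{cao15} Y.~Cao, J.~Yang. Towards making systems forget with machine unlearning. IEEE S\&P, 2015.
\bibitem[Carlini et~al.(2019)]{carlini} N.~Carlini, C.~Liu, \'U.~Erlingsson, J.~Kos, D.~Song. The secret sharer. USENIX Security, 2019.
\bibitem[Erlingsson et~al.(2020)]{erlingsson} \'U.~Erlingsson et al. Encode, shuffle, analyze privacy revisited. arXiv:2001.03618, 2020.
\bibitem[Guo et~al.(2020)]{guo} C.~Guo, T.~Goldstein, A.~Hannun, L.~van der Maaten. Certified data removal from machine learning models. ICML, 2020.
\bibitem[Hayes et~al.(2023)]{hayes} J.~Hayes, S.~Mahloujifar, B.~Balle. Bounding training data reconstruction in DP-SGD. arXiv:2302.07225, 2023.
\bibitem[Hoeffding(1952)]{hoeffding} W.~Hoeffding. The large-sample power of tests based on permutations of observations. Ann.\ Math.\ Statist.\ 23, 1952.
\bibitem[Jagielski(2023)]{jagielski23} M.~Jagielski. A note on interpreting canary exposure. arXiv:2306.00133, 2023.
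\bibitem[Jagielski et~al.(2020)]{jagielski20} M.~Jagielski, J.~Ullman, A.~Oprea. Auditing differentially private machine learning. NeurIPS, 2020.
\bibitem[Kairouz et~al.(2015)]{kov} P.~Kairouz, S.~Oh, P.~Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem[Keinan et~al.(2025)]{keinan} A.~Keinan, M.~Shenfeld, K.~Ligett. How well can differential privacy be audited in one run? arXiv:2503.07199, 2025.
\bibitem[Kelley(1939)]{kelley} T.~L.~Kelley. The selection of upper and lower groups for the validation of test items. J.\ Educ.\ Psychol.\ 30, 1939.
\bibitem[Koloskova et~al.(2025)]{koloskova} A.~Koloskova, Y.~Allouah, A.~Jha, R.~Guerraoui, S.~Koyejo. Certified unlearning for neural networks. ICML, 2025.
\bibitem[Kulynych et~al.(2025)]{kulynych} B.~Kulynych et al. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. arXiv:2507.06969, 2025.
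\bibitem[Kutta et~al.(2026)]{kutta} T.~Kutta, M.~Dunsche, Y.~Wei, V.~Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518, 2026.
\bibitem[Le~Cam(1986)]{lecam} L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem[Mahloujifar et~al.(2025)]{mahloujifar} S.~Mahloujifar, L.~Melis, K.~Chaudhuri. Auditing $f$-differential privacy in one run. ICML, 2025.
\bibitem[Polyanskiy et~al.(2010)]{ppv} Y.~Polyanskiy, H.~V.~Poor, S.~Verd\'u. Channel coding rate in the finite blocklength regime. IEEE Trans.\ Inf.\ Theory 56, 2010.
\bibitem[Ribero et~al.(2026)]{ribero} M.~Ribero, A.~Schrab, A.~Gretton. Regularized $f$-divergence kernel tests. arXiv:2601.19755, 2026.
\bibitem[Sarmasarkar et~al.(2026)]{skk} S.~Sarmasarkar, A.~Koloskova, S.~Koyejo. Auditing of unlearning algorithms. arXiv:2607.05898, 2026.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. Pacific J.\ Math.\ 8, 1958.
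\bibitem[Steinke et~al.(2023)]{steinke} T.~Steinke, M.~Nasr, M.~Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.
\bibitem[Swanberg et~al.(2025)]{swanberg} M.~Swanberg, M.~S.~M.~S.~Annamalai, J.~Hayes, B.~Balle, A.~Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:double}}\label{app:exact}

\paragraph{Necessity in (a).}
A guess computed from $Y_0$ is independent of $S$, so its overlap has law $h$. Lemma~\ref{lem:red} and post-processing give $\nu\approx_{\eps,\delta}h$. Every value $V(s,t)$ lies in the support of $h$.

\paragraph{Sufficiency in (a).}
Coordinate permutations preserve $V$ and $\cT$, and act transitively on $\cS_m$. Hence, for $T$ uniform on $\cT$, the law of $V(s,T)$ does not depend on $s$. Averaging over $s$ shows that it is $h$. Let $K_s$ be the randomised map that sends $u\in\operatorname{supp}h$ to a uniform element of $\{t:V(s,t)=u\}$. It carries $h$ to the uniform law $Q$ on $\cT$, for every $s$. So the laws $P_s=K_s\nu$ satisfy $P_s\approx_{\eps,\delta}Q$, and by Lemma~\ref{lem:red} they come from a certified pair. The attack that outputs the model itself has overlap law $\nu$.

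\paragraph{The extremal law.}
Let $X$ have distribution function $G$ on $[0,1]$, and put $x_0=(1-\delta)/(1+e^\eps)$. Then $X$ has an atom of mass $\delta$ at $0$, density $e^\eps$ on $(0,x_0)$, density $e^{-\eps}$ on $(x_0,1-\delta)$, and no other mass. Thus $X\approx_{\eps,\delta}X_0$ for $X_0$ uniform on $[0,1]$.

Define $\psi(x)=\max\{u\in\{0,\dots,r\}:H(u)\ge x\}$. This map takes values in $\operatorname{supp}h$, and $\psi(x)\ge u$ if and only if $x\le H(u)$. So $\psi(X_0)$ has law $h$ and $\psi(X)$ has the law of $V_1^*$. By (a), this law is attained, and independent runs attain $p_{\eps,\delta}(v)$.

\paragraph{Upper bound in (b).}
Given the earlier runs, the attack is a fixed randomised map. Lemma~\ref{lem:red} then gives $\Pr[V^{(\ell)}\ge u\mid\text{past}]\le G(H(u))$ for all $u\le r$. Take the $V_\ell^*$ independent of the audit, and replace $V^{(\ell)}$ by $V^*_\ell$ in the order $\ell=L,\dots,1$. At step $\ell$, condition on the runs before $\ell$ and on $V^*_{\ell+1},\dots,V^*_L$. The event $\{F\ge v\}$ is then an upper set in the $\ell$-th argument, so the replacement cannot decrease its probability.

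\paragraph{Part (c).}
Since $G$ is nondecreasing in $\eps$, so is $p_{\eps,\delta}(v)$. Thus $\eov(v)>\eps$ implies $p_{\eps,\delta}(v)\le\zeta$. If some value of $F$ satisfies the latter inequality, applying (b) to the smallest such value proves validity. Otherwise $\eov$ never exceeds $\eps$.

Now let $b$ be nondecreasing and valid, and suppose that $b(v)>\eps\ge0$. Under the extremal pair, $\zeta\ge\Pr[b(F)>\eps]\ge p_{\eps,\delta}(v)$. Hence $\eov(v)\ge\eps$, and so $\eov(v)\ge b(v)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:double}]
Let $\eps$ be the right-hand side, so that $e^{L\eps}=(1-L\delta/\zeta)\chi(2\eskk)^L$. We may assume $\eps>0$. Then $\eskk>0$ and $\chi(2\eskk)^Le^{-LI(v)}\le\zeta$. Write $V_\ell^*=\psi(X_\ell)$ with independent copies $X_\ell$ of $X$. Some $X_\ell$ is zero with probability at most $L\delta$. Off this event their joint density is at most $e^{L\eps}$. The Chernoff bound under $h$ gives
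\[
p_{\eps,\delta}(v)\le L\delta+e^{L\eps}e^{-LI(v)}\le L\delta+(1-L\delta/\zeta)\zeta=\zeta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Here and in Appendix~\ref{app:bet} we use the minimax theorem of \citet{sion}. It gives $\max_x\inf_yJ=\inf_y\max_xJ$ when $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $J$ is concave and upper semicontinuous in $x$ and convex and lower semicontinuous in $y$.

Write $U_w(s,y)=w\{s':p_{s'}(y)\ge p_s(y)\}$ for the rank under the likelihood score, where we take $0\le p_s\le1$. The map $w\mapsto\Pr_w[U\le x]$ is a finite nonnegative combination of the functions $w(s)\mathbf1\{w(A)\le x\}$, $A\subseteq\cS$. It is therefore upper semicontinuous and attains its maximum.

\begin{lemma}\label{lem:split}
Let $x\in(0,1)$ and $d=\max_w\Pr_w[U\le x]$. There are probability laws $Q$, $R_s$, $B_s$ such that
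\[
P_s=(1-d)R_s+dB_s\quad\text{and}\quad R_s\le Q/x\qquad\text{for all }s\in\cS.
\]
If $\bP$ is symmetric, this also holds with $d=\Pr_w[U\le x]$ for the uniform $w$.
\end{lemma}

\begin{proof}
The case $d=1$ is trivial, so let $d<1$. All integrals are with respect to the finite measure $\bar P$. Put
\[
\mathcal K=\Bigl\{f\in L^2(\bar P):0\le f\le1,\ \int f\le\frac{1-d}{x}\Bigr\},\qquad J_s(f)=\int\min\{p_s,f\}.
\]

\emph{One prior.} Fix $w$ and let $\tau(y)=\max\{p_s(y):U_w(s,y)>x\}$. The set is nonempty because a minimiser of $p_s(y)$ has rank $1$. Put $J=\sum_sw(s)J_s(\tau)$. By construction $w\{s:p_s(y)\ge\tau(y)\}>x$, so $J\ge x\int\tau$. Also $p_s(y)\le\tau(y)$ whenever $U_w(s,y)>x$, so $J\ge\Pr_w[U>x]\ge1-d$. Therefore $f_w=\frac{1-d}{J}\tau$ lies in $\mathcal K$. Since $(1-d)/J\le1$,
\[
\sum_sw(s)J_s(f_w)\ge\frac{1-d}{J}\sum_sw(s)J_s(\tau)=1-d.
\]

\emph{All sign vectors at once.} The set $\mathcal K$ is convex and weakly compact. Each $J_s$ is concave and norm-continuous, hence weakly upper semicontinuous. The minimax theorem yields one $f\in\mathcal K$ with $J_s(f)\ge1-d$ for all $s$. In the symmetric case, take $f=f_w$ for the uniform $w$. It is a symmetric function of $(p_s(y))_s$, and the symmetries preserve $\bar P$ and permute the densities. So $J_s(f)$ does not depend on $s$, and again $J_s(f)\ge1-d$.

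\emph{The decomposition.} Let $Q$ have density $f/\int f$ and let $R_s$ have density $\min\{p_s,f\}/J_s(f)$. The latter is at most $f/(1-d)\le f/(x\int f)$, so $R_s\le Q/x$. Also $P_s-(1-d)R_s$ is a nonnegative measure of mass $d$, which we write as $dB_s$.
\end{proof}

\paragraph{Validity.}
Fix any score, any prior and any $y$. The candidates of rank at most $x$ have total prior mass at most $x$, because all of them are counted in the rank of the lowest-scoring one. For $\bP\in\cC$ and $x=(q-\delta)e^{-\eps}$, Lemma~\ref{lem:red} therefore gives $\Pr[U\le x]\le q$. The event $\erk>\eps$ requires at least $k$ runs with $U\le x$. Its probability is at most $\Pr[\Bin(L,q)\ge k]=\zeta$.

\paragraph{Power of the rank auditor.}
Put $\theta=\zeta/(2L)$ in (a) and $\theta=\gamma\zeta/(2L)$ in (b). In both cases $q-\delta\ge\theta$. Let $x=e^{-\eps}$. If $x\ge\theta$, the claims follow from $\erk\ge0$, so assume $x<\theta$. Apply Lemma~\ref{lem:split}, and use a prior with $\Pr_w[U\le x]=d$. The number of runs with $U\le x$ is $\Bin(L,d)$, so
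\begin{equation}\label{eq:ach}
\Pr[\erk\ge\eps+\log\theta]\ge\Pr[\Bin(L,d)\ge k].
\end{equation}

\paragraph{Reduction of an arbitrary test to coin tossing.}
For $z\in\{0,1\}^L$, answer the $\ell$-th query $s$ of the competing test from $B_s$ if $z_\ell=1$, and from $R_s$ otherwise. Let $\Psi(z)$ be its rejection probability. Let $\beta(u)$ be the mean of $\Psi$ when the $z_\ell$ are independent with bias $u$. This is the rejection probability on the family $P^u_s=(1-u)R_s+uB_s$. In particular, $\beta(d)=\beta$.

For $u\le\delta$, consider $P'_s=(1-x)P_s^u+xQ$. It satisfies $Q\le e^\eps P'_s$. Since $R_s\le e^\eps Q$, it also satisfies $P'_s(A)\le e^\eps Q(A)+\delta$ for all $A$. Hence $\bP'\in\cC$, and the test rejects $\bP'$ with probability at most $\zeta$. For any $u\in[0,1]$, each $P_s^u$ is within total variation $x+(u-\delta)_+$ of the law $P_s'$ built from $\min\{u,\delta\}$. Coupling the runs one at a time gives
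\begin{equation}\label{eq:conv}
\beta(u)\le\zeta+Lx+L(u-\delta)_+.
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:conv}, $\Psi(0)=\beta(0)\le3\zeta/2$. Keeping only the term $z=0$ gives $1-\beta\ge(1-d)^L(1-3\zeta/2)$. By \eqref{eq:ach} with $k=1$, the failure probability is at most $(1-d)^L$.

\paragraph{Part (b).}
By \eqref{eq:conv}, $\beta(u)\le\zeta+2L\theta=(1+\gamma)\zeta$ for all $u\le q$. As $\beta(d)>(1+\gamma)\zeta$, we have $d>q$. Moreover, $\Psi/(1+\gamma)$ is a randomised test of level $\zeta$ for $L$ coins of bias $q$. By the Neyman--Pearson lemma, its power at bias $d$ is at most that of the test $\sum_\ell z_\ell\ge k$. Thus $\beta/(1+\gamma)\le\Pr[\Bin(L,d)\ge k]$, and \eqref{eq:ach} finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:price} and Theorem~\ref{thm:bet}}\label{app:bet}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Integrating $P_s\approx_{\eps,\delta}Q$ over level sets gives
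\[
\E_{P_s}a_s\le e^\eps\E_Qa_s+\delta\|a_s\|_\infty,\qquad
\E_{P_s}b_s\ge e^{-\eps}\bigl(\E_Qb_s-\delta\|b_s\|_\infty\bigr).
\]
Average over $s$ and bound the expectation under $Q$ by a supremum. This proves the first claim.

For the converse, indices with $w(s)=0$ may be dropped: take $P_s=Q$, $a_s=b_s=0$ and $c_s$ large. The maximum is a feasible, bounded linear program in the nonnegative vectors $P_s$ and $Q$. Its constraints are $P_s(\Omega)=1$, $Q(\Omega)=1$ and, for all $s$ and $A\subseteq\Omega$,
\[
P_s(A)-e^\eps Q(A)\le\delta,\qquad e^{-\eps}Q(A)-P_s(A)\le e^{-\eps}\delta.
\]
Give these the multipliers $w(s)c_s$, $z$, $w(s)\lambda_{s,A}\ge0$ and $w(s)\lambda'_{s,A}\ge0$, respectively. Set $a_s=\sum_A\lambda_{s,A}\mathbf1_A$ and $b_s=\sum_A\lambda'_{s,A}\mathbf1_A$. The dual constraints are $c_s+a_s(y)-b_s(y)\ge E_0(s,y)$ and $z\ge\sum_sw(s)(e^\eps a_s(y)-e^{-\eps}b_s(y))$ for all $y$. The dual objective is
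\[
z+\sum_sw(s)\Bigl(c_s+\delta\sum_A\lambda_{s,A}+\delta e^{-\eps}\sum_A\lambda'_{s,A}\Bigr),
\]
which is at least the price of $E=c_s+a_s-b_s$. By strong duality, an optimal dual solution has price at most the maximum. The first claim gives equality.
\end{proof}

\paragraph{Part (a) of Theorem~\ref{thm:bet}.}
Fix $\bP'\in\cC$. The test chooses its queries by the same rule under $\bP$ and $\bP'$. Each run therefore multiplies the affinity of the two transcript laws by at least $\min_s\Aff(P_s,P_s')$. Passing from the transcript to the decision can only increase affinity. The rejection probabilities are $\beta\ge1-\zeta$ and $\beta'\le\zeta<1/2$, so
\[
\min_s\Aff(P_s,P'_s)^L\le\sqrt{\beta\beta'}+\sqrt{(1-\beta)(1-\beta')}\le2\sqrt{\zeta(1-\zeta)}.
\]
Take the supremum over $\bP'$ and square.

\paragraph{Part (b) for finite $\Omega$.}
Choose $\rho'>\rho$ with $(\rho')^{L'}\le\zeta$. The set $\cC$ is a polytope, and affinity is continuous and concave. By the minimax theorem, some prior $w$ has $\max_{\bP'\in\cC}\sum_sw(s)\Aff(P_s,P'_s)=\rho$. With this prior, put
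\[
J(\bP',E_0)=\E_{\bP'}E_0+\E_\bP[1/E_0]
\]
for positive functions $E_0$. Pointwise minimisation gives $\inf_{E_0}J=2\sum_sw(s)\Aff(P_s,P'_s)$. Since $J$ is affine in $\bP'$ and convex in $E_0$, a second use of the minimax theorem gives $E_0$ with $\max_{\bP'}J(\bP',E_0)\le2\rho'$.

Let $E\ge E_0$ be the payoff from Lemma~\ref{lem:price}. Then $\kappa+\E_\bP[1/E]\le2\rho'$, and the AM--GM inequality gives $\E_\bP[\kappa/E]\le(\rho')^2$. By independence and Markov's inequality, the auditor fails to reject with probability
\[
\Pr\Bigl[\prod_{\ell=1}^{L'}\frac{\kappa}{E(S^{(\ell)},Y^{(\ell)})}>\zeta\Bigr]\le\frac{(\rho')^{2L'}}{\zeta}\le\zeta.
\]

\paragraph{Part (b) in general.}
Partition $\Omega$ into finitely many cells of positive $\bar P$-measure on which every $p_s$ varies by at most $\xi$, up to null sets. Let $\widetilde P_s$ be the law of the cell. Let $K$ send a cell to a sample from $\bar P$ conditioned on that cell. Then $\|K\widetilde P_s-P_s\|_1\le\xi|\cS|$. If $\widetilde\bP'$ is a certified family on the cells, then $K\widetilde\bP'\in\cC$. By Cauchy--Schwarz and $(\sqrt u-\sqrt v)^2\le|u-v|$,
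\[
\Aff(\widetilde P_s,\widetilde P'_s)=\Aff(K\widetilde P_s,K\widetilde P'_s)\le\Aff(P_s,K\widetilde P'_s)+\sqrt{\xi|\cS|}.
\]
So the finite problem has parameter at most $\rho+\sqrt{\xi|\cS|}$, and for small $\xi$ the finite case applies. A payoff on the cells is a payoff on $\Omega$ with the same price. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Write $Y=\alpha S+\xi$ with $\xi\sim\cN(0,I)$. Then $\langle S,Y\rangle/\sqrt m=\mu+Z$ with $Z\sim\cN(0,1)$.

\paragraph{Part (a).}
We use the two-copy argument of \citet{hoeffding}. Let $S',S''$ be fresh uniform elements of $\cS_m$. Given $(S,S',S'')$, the pair $(\langle S',Y\rangle,\langle S'',Y\rangle)/\sqrt m$ is Gaussian with unit variances. Its means are $\mu\langle S,S'\rangle/m$ and $\mu\langle S,S''\rangle/m$, and its covariance is $\langle S',S''\rangle/m$. Each of these normalised inner products has mean $0$ and variance $1/(m-1)$. So the pair converges in law to two independent standard normals.

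It follows that $\Pr[\langle S',Y\rangle/\sqrt m\ge t\mid Y]$ has mean tending to $\Phi(-t)$ and second moment tending to $\Phi(-t)^2$. It therefore tends to $\Phi(-t)$ in probability, uniformly in $t$ by monotonicity. Hence $U=\Phi(-\mu-Z)+o_P(1)$, and $\Pr[U\le x]\to\Phi(\mu+\Phi^{-1}(x))$. This limit is strictly increasing in $x$. It equals $q$ at
\[
x_*=\Phi(-\mu/2-\eps_\mu/\mu)=(q-\delta)e^{-\eps_\mu},
\]
where the last equality is \eqref{eq:gauss}. Since $k/L\to q$, Chebyshev's inequality gives $U_{(k)}\to x_*$ in probability. This proves (a).

\paragraph{The rank auditor in (b).}
At $\eps=\mu^2/2+t\mu$ with $\mu+t>0$, the left side of \eqref{eq:gauss} is $\Phi(-t)$ minus a term of size at most $\varphi(t)/(\mu+t)$. So $\eps_\mu(\delta')=\mu^2/2+O(\mu)$ for each fixed $\delta'\in(0,1)$. Note also that $\alpha\to0$ and $\log m=o(\mu^2)$.

The uniform law on $\cS_m$ has density at most $2^m/M\le m+1$ with respect to independent uniform signs. With $\cosh u\le e^{u^2/2}$ and $\|Y\|^2=(1+o_P(1))m$, this gives
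\[
U\le\bar U\le(m+1)\exp\bigl(\alpha^2\|Y\|^2/2-\mu^2-\mu Z\bigr)=\exp\bigl(-(1+o_P(1))\mu^2/2\bigr).
\]
Conversely, as in the validity proof, $\Pr[U\le x]\le e^{\eps_\mu(\delta')}x+\delta'$ for every $\delta'$. Hence $-\log U\le(1+o_P(1))\mu^2/2$. As $L$ and $q-\delta>0$ are fixed, $\erk=(1+o_P(1))\eps_\mu$ for both statistics.

\paragraph{No attack has a large overlap.}
Define $\tau\ge0$ by $2\Phi(-\tau)=r/m$. Condition on the earlier runs and on the randomness of the attack, so that the guess is a function $t(Y)$. Suppose first that $S$ has independent uniform signs. Given $Y$, they are independent with means $\tanh(\alpha Y_j)$. By Hoeffding's inequality, except with probability $m^{-3}$,
\[
2V-r=\langle t(Y),S\rangle\le\alpha\sum_{j:t_j\ne0}|Y_j|+\sqrt{6r\log m}\le\alpha^2r+\alpha\Sigma+\sqrt{6r\log m},
\]
where $\Sigma$ is the sum of the $r$ largest $|\xi_j|$. We have
\[
\E\Sigma\le r\tau+m\,\E(|\xi_1|-\tau)_+=2m\varphi(\tau)=\sqrt{rm\,\eta(\tau)}.
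\]
Since $\Sigma$ is $\sqrt r$-Lipschitz in $\xi$, Gaussian concentration gives $\Sigma\le\E\Sigma+\sqrt{6r\log m}$ except with probability $m^{-3}$. Returning to balanced signs multiplies the failure probability by at most $m+1$.

Let $v=\max\{r/2,V^{(1)},\dots,V^{(L)}\}$. A union bound shows that, with probability tending to one,
\begin{equation}\label{eq:x}
\frac{2v-r+2}{\sqrt r}\le x:=\mu\sqrt{\eta(\tau)}+\alpha\mu+(1+\alpha)\sqrt{6\log m}+2=\mu\bigl(\sqrt{\eta(\tau)}+o(1)\bigr).
\end{equation}

\paragraph{Counting argument.}
Assume \eqref{eq:x}. Put $n=\lceil v/2\rceil$ and $z=4n/r-1$, so that $0\le z\le\min\{1,x/\sqrt r\}$. Keep only the term $i=j=n$ in \eqref{eq:h}. Use $M\le2^m$ and the standard entropy estimate
\[
\binom{N}{N(1+z)/2}\ge\frac{2^Ne^{-ND(z)}}{N+1},\qquad D(z)=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}\le\frac{z^2}{2}(1+z^2).
\]
This yields
\[
-\log H(v)\le\frac{x^2}{2}\bigl(1+\min\{1,x^2/r\}\bigr)+3\log(m+1).
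\]
If $r\ge\alpha m$, then $x^2/r=O(\alpha)\to0$. If $r<\alpha m$, then $\tau\to\infty$ and $\eta(\tau)\to0$, so $x=o(\mu)$. In both cases, uniformly in $r$,
\begin{equation}\label{eq:H}
-\log H(v)\le(\eta_*+o(1))\,\mu^2/2.
\end{equation}

\paragraph{Assembling the two bounds.}
The observed statistic is at most $F(v,\dots,v)$, so its $p$-value is at least $G(H(v))^L$. For $\eps\ge-\log H(v)$, this is at least $(1-e^{-\eps})^L$, which exceeds $\zeta$ once $\eps$ exceeds a constant. Thus $\eov\le\max\{-\log H(v),O(1)\}$.

If $\eskk>0$, then its definition, the monotonicity of $I$ and the Chernoff bound give $\chi(2\eskk)\le e^{I(v)}\le1/H(v)$. Now $\chi(y)\ge\frac12\min\{e^y,M\}$, and $\mu^2=o(\log M)$. For large $m$ it follows that $2\eskk\le\log2-\log H(v)$. Both claims now follow from \eqref{eq:H} and $\eps_\mu\sim\mu^2/2$. \qed

\end{document}
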